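\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\title{A Simple and Tight Runtime Analysis of Evolutionary NAS\\
for Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evolutionary neural architecture search (ENAS) designs neural networks by
mutation and selection. Lv et al.\ (ICML 2025) studied four variants of the
(1+1)-ENAS algorithm on a benchmark with $M$ classes and size parameter $r$.
They stated that the expected runtime is $O(rM\ln(rM))$ and $\Omega(rM\ln M)$.
We prove the upper bound for all four variants by a single drift estimate on
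the classification error, with no phases and no partition of the search space.
The lower bound cannot be proved as stated, because it is false when $r$ and $M$
both grow. We give a short proof of the lower bound $\Omega(M(r+\ln M))$, which
has the stated order when either parameter is bounded, and we show that it is
tight. Hence one-bit and bit-wise mutation both have expected runtime
$\Theta(M(r+\ln M))$.
\end{abstract}

\section{Introduction}

Neural architecture search (NAS) treats the design of a network as an
optimization problem, and evolutionary NAS (ENAS) solves that problem with an
evolutionary algorithm (EA). Few performance guarantees are known for such
methods. As in the classical theory of EAs \citep{droste2002}, the first
question is how many fitness evaluations a simple algorithm needs on an explicit
benchmark.

\citet{fischer2023} studied this question for the parameters of a network with a
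fixed architecture. \citet{lv2024} let the architecture evolve and obtained a
linear runtime on a binary classification problem. \citet{lv2025} then
introduced the $M$-class benchmark \textsc{Mcc}, which has a size parameter $r$.
Their main result bounds the expected runtime of (1+1)-ENAS, with one-bit or
bit-wise mutation, by $O(rM\ln(rM))$ from above (their Theorems~4.1 and~4.3) and
by $\Omega(rM\ln M)$ from below (their Theorems~4.2 and~4.4).

The only proofs of the upper bound that we know are the two in that paper, one
by drift analysis and one by fitness levels. Both partition the search space at
two levels, split the run into two phases, track the cells by a phase-dependent
bit string, and quote transition probabilities from earlier work. These steps
can all be dropped. In any cell, one suitable new block removes at least a
$1/(4r)$ fraction of that cell's error, so the error itself decays geometrically
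in expectation. The general method is multiplicative drift on the objective
value \citep{neumann2007,doerr2012}, which we use in the form given by
\citet{doerr2013}.

The closest work outside ENAS concerns multi-valued \textsc{OneMax}.
\citet{doerr2018} proved that the (1+1)-EA with $\pm1$ steps takes expected time
$\Theta(k(r+\ln k))$ on $k$ variables with $r$ values each, and
\citet{harder2023} extended this to $\mathbb Z^k$. Our lower bound adapts their
two arguments, and our tightness proof starts from their exponential potential.
Their theorems do not apply to \textsc{Mcc}, where the steps are asymmetric and
can be arbitrarily long. We handle such steps by adding a linear term to the
logarithm of the potential.

This paper makes three contributions, each for all four mutation settings.
\begin{enumerate}[label=\arabic*)]
\item We give a short, self-contained proof of the upper bound $O(rM\ln(rM))$,
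from any initial solution (\textbf{Theorem~\ref{th:upper}}).
\item We give a short proof of the lower bound $\Omega(M(r+\ln M))$
(\textbf{Theorem~\ref{th:lower}}). It yields $\Omega(rM\ln M)$ whenever
$\min\{r,M\}$ is bounded.
\item We improve the upper bound to $O(M(r+\ln M))$
(\textbf{Theorem~\ref{th:tight}}). This refutes $\Omega(rM\ln M)$ in every other
case (\textbf{Corollary~\ref{cor:exact}}). The first two proofs, which do not
depend on this one, therefore cover the result of \citet{lv2025} wherever it is
true.
\end{enumerate}

\section{Preliminaries}

This section recalls the architectures and the algorithm of \citet{lv2025}.
Throughout, $M\ge2$ and $r\ge2$ are integers, $k=M-1$, and $z^+=\max\{z,0\}$.
The constants in our asymptotic bounds are independent of $r$ and $M$.

\subsection{Considered Neural Architectures}

A network has $k$ \emph{cells}. Each cell computes the OR of its \emph{blocks},
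and a fixed output layer turns the $k$ resulting bits into one of $M$ labels. A
block has type A, B or C, and recognizes a circular segment, a sector or a
triangle, respectively. A solution lists the numbers of blocks of the three
types in each cell:
\[
\bm x=\bigl((a_1,b_1,c_1),\dots,(a_k,b_k,c_k)\bigr),\qquad
a_m,b_m,c_m\in\mathbb Z_{\ge0}.
\]

\subsection{ENAS Algorithm}

The (1+1)-ENAS algorithm draws the entries of its initial solution independently
and uniformly from $\{1,\dots,s\}$. In each generation it mutates the current
solution, and it accepts the offspring unless the fitness has decreased.

The \emph{outer-level} mutation selects cells. \emph{One-bit} mutation selects
one cell uniformly at random, and \emph{bit-wise} mutation selects each cell
independently with probability $1/k$. The \emph{inner-level} mutation then
applies the following operation to each selected cell, either once
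(\emph{local}) or a $\mathrm{Pois}(1)$ number of times (\emph{global}).

\begin{definition}[Mutation Operation]
Choose a block type and one of three actions, independently and uniformly.
\emph{Addition} inserts a block of that type, and \emph{deletion} removes one.
\emph{Modification} converts one to a random different type. The last two
actions do nothing if the cell has no block of the chosen type.
\end{definition}

Fix a cell and a block type. This cell alone is selected with probability at
least $1/(ek)$. It then undergoes exactly one operation with probability at
least $1/e$, and that operation adds the given type with probability $1/9$. So
in all four settings,
\begin{equation}\label{eq:p}
P(\text{the mutation consists of this one addition})\ge\frac pk,
\qquad\text{where } p=\frac1{9e^2}.
\end{equation}
These events are disjoint for different cells.

\section{A Multiclass Classification Problem}

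This section states the benchmark and writes its error as a sum over cells.

\subsection{Problem Definition}

\textsc{Mcc} cuts the unit disc into $n=2rM\ge8$ sectors of angle
$\theta=2\pi/n$. A chord cuts each sector into a triangle of area $\alpha$ and a
segment of area $\beta$, where
\[
\alpha=\tfrac12\sin\theta,\qquad \beta=\tfrac12(\theta-\sin\theta),\qquad
n(\alpha+\beta)=\pi .
\]
Each class consists of $r$ whole sectors, $r$ further triangles and $r$ further
segments, so it has $2r$ triangles and $2r$ segments in all. The benchmark
models a trained network by the following counts
\citep[Eqs.~(2), (3) and~(5)]{lv2025}. In class $m\le k$, the network correctly
classifies
\[
I_m=\min\{b_m+c_m,\,2r\}\ \text{ triangles},\qquad
J_m=\min\{b_m,r\}+\min\{a_m,\,r+(r-b_m)^+\}\ \text{ segments}.
\]
In class $M$, it is correct except on $\epsilon_k=(\min\{b_k-r,\,r-c_k\})^+$
segments. The fitness is the correctly classified fraction of the disc:
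\[
\mathcal F(\bm x)=\frac1\pi\Bigl(\alpha\Bigl(2r+\sum_{m=1}^k I_m\Bigr)
+\beta\Bigl(2r-\epsilon_k+\sum_{m=1}^k J_m\Bigr)\Bigr).
\]
The runtime theorems of \citet{lv2025}, like ours, concern the maximization of
this function.

Since $\theta\le\pi/4$, the sine series gives
$\theta^3/24\le\beta\le\theta^3/12$. In particular,
$(n+1)\beta\le\theta(2\pi\theta+\theta^2)/12<\theta/2=\alpha+\beta$. Hence
\begin{equation}\label{eq:areas}
\beta\ge\pi/n^3\qquad\text{and}\qquad\alpha>n\beta .
\end{equation}

\subsection{Fitness Function as a Sum of Cell Errors}

Put $\epsilon_m=0$ for $m<k$. The numbers of misclassified triangles and
segments charged to cell $m$ are
\[
u_m=2r-I_m=(2r-b_m-c_m)^+,\qquad
v_m=2r-J_m+\epsilon_m=(2r-a_m-\min\{b_m,r\})^++\epsilon_m .
\]
Both lie in $\{0,\dots,2r\}$. For $v_m$, note that $\epsilon_m>0$ forces
$b_m>r$, and then both summands are at most $r$. The misclassified area is
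\[
L(\bm x)=\pi\bigl(1-\mathcal F(\bm x)\bigr)=\sum_{m=1}^k\ell_m,
\qquad\text{where }\ell_m=\alpha u_m+\beta v_m .
\]
It vanishes when every cell is $(r,r,r)$. So the optimal solutions are those
with $L=0$, and all other solutions have $\beta\le L\le\pi$.

\begin{lemma}[One Addition]\label{lem:add}
If $\ell_m>0$, then adding one suitable block to cell $m$ lowers $\ell_m$ by at
least $\ell_m/(4r)$. This addition lowers $u_m$ by one if $u_m>0$, and it lowers
$v_m$ by one if $u_m=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:add}]
If $u_m>0$, add a C-type block. This lowers $u_m$ by one and does not raise
$v_m$. The gain is at least $\alpha$, while
$\ell_m\le2r(\alpha+\beta)\le4r\alpha$.

If $u_m=0$, then $b_m-r\ge r-c_m$, and so
\begin{equation}\label{eq:v}
v_m=(2r-a_m-\min\{b_m,r\})^++\mathbf 1[m=k]\,(r-c_m)^+ .
\end{equation}
Add an A-type block if the first term is positive, and a C-type block otherwise.
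This keeps $u_m=0$ and lowers $v_m$ by one. The gain is $\beta$, while
$\ell_m\le2r\beta$.
\end{proof}

\section{Runtime Analysis}

Let $\bm x_t$ be the solution after $t$ generations, and let $T$ be the first
$t$ for which $\bm x_t$ is optimal. For convenience, we let the algorithm
continue after time $T$. Every result below holds for one-bit or bit-wise
outer-level mutation, combined with local or global inner-level mutation.

\subsection{One-bit and Bit-wise Mutation}

\begin{theorem}[Upper bound]\label{th:upper}
From any initial solution, the runtime of (1+1)-ENAS on \textsc{Mcc} satisfies
\[
\E[T]\le1+36e^2\,rk\,(1+3\ln n)=O(rM\ln(rM)).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{th:lower}
If $s\le r$, the runtime of (1+1)-ENAS on \textsc{Mcc} satisfies
\[
\E[T]\ge\max\bigl\{(r-1)k,\ \tfrac37(k-1)\ln k\bigr\}=\Omega(M(r+\ln M)).
\]
\end{theorem}

The upper bound follows by summing Lemma~\ref{lem:add} over the cells. For the
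lower bound, a single cell must undergo about $r$ operations, and every cell
that starts with an error must be selected at least once.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The error $L$ never increases, and the additions of Lemma~\ref{lem:add} are
accepted. By Eq.~\eqref{eq:p},
\[
\E\bigl[L(\bm x_t)-L(\bm x_{t+1})\mid\bm x_t\bigr]
\ge\sum_{m=1}^k\frac pk\cdot\frac{\ell_m}{4r}=\delta L(\bm x_t),
\qquad\text{where }\delta=\frac p{4rk}.
\]
Thus $\E[L(\bm x_t)]\le\pi e^{-\delta t}$. Markov's inequality and
Eq.~\eqref{eq:areas} give $P(T>t)=P(L(\bm x_t)\ge\beta)\le n^3e^{-\delta t}$.
Therefore
\[
\E[T]=\sum_{t\ge0}P(T>t)\le1+\int_0^\infty\min\{1,n^3e^{-\delta t}\}\,dt
=1+\frac{1+3\ln n}{\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Initially $\E[b_1+c_1]=s+1\le r+1$, whereas an optimum has $b_1+c_1\ge2r$. An
operation raises this sum by at most one, so cell~1 undergoes at least $r-1$
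operations in expectation by time $T$. Each generation applies $1/k$ operations
to this cell in expectation, independently of the past. Hence
$r-1\le\sum_{t\ge1}P(T\ge t)/k=\E[T]/k$.

For the second bound, let $k\ge2$ and $t=\lfloor(k-1)\ln k\rfloor$, so that
$(1-1/k)^t\ge1/k$. Let $X$ count the cells that start with $u_m>0$ and are not
selected in the first $t$ generations. A cell starts with $u_m=0$ only if
$b_m=c_m=r$, which has probability at most $1/4$. So $\mu=\E[X]\ge3/4$. The
cells are initialized independently, and one generation misses two given cells
with probability $1-2/k$ or $(1-1/k)^2$. Both values are at most $(1-1/k)^2$, so
$\E[X^2]\le\mu+\mu^2$. By the Cauchy--Schwarz inequality,
\[
P(T\ge t+1)\ge P(X>0)\ge\frac{\mu^2}{\E[X^2]}\ge\frac{\mu}{1+\mu}\ge\frac37 .
\]
Hence $\E[T]\ge\frac37(t+1)\ge\frac37(k-1)\ln k$.
\end{proof}

\subsection{Tightness of the Lower Bound}

We now show that Theorem~\ref{th:lower} cannot be improved by more than a
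constant factor.

\begin{theorem}[Tight upper bound]\label{th:tight}
From any initial solution, the runtime of (1+1)-ENAS on \textsc{Mcc} satisfies
$\E[T]=O(M(r+\ln M))$.
\end{theorem}

\begin{corollary}\label{cor:exact}
For $s=r$, we have $\E[T]=\Theta(M(r+\ln M))$. The bound
$\E[T]=\Omega(rM\ln M)$ holds on a family of instances if and only if
$\min\{r,M\}$ is bounded on that family.
\end{corollary}

For example, when $s=r=M$ the expected runtime is $\Theta(M^2)$, whereas
Theorems~4.2 and~4.4 of \citet{lv2025} assert $\Omega(M^2\ln M)$.

Following \citet{doerr2018}, the proof weights each cell exponentially in its
number of errors. The total weight can rise only if two unfinished cells are
selected together. When many cells are unfinished this happens often, but then
the total number of errors falls quickly and pays for the rise.

We use the additive drift theorem \citep{he2001} in the following form. Suppose
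that a bounded nonnegative process starts at a value at most $h$. Suppose also
that, while it is positive, its expected decrease per step given the past is at
least $\eta>0$. Then it reaches $0$ in expected time at most $h/\eta$.

\begin{proof}[Proof of Theorem~\ref{th:tight}]
Phase~1 lasts until all $u_m$ vanish, and in it we put $d_m=u_m$. Phase~2 lasts
from then until time $T$, and in it we put $d_m=v_m$. Let $D=\sum_m d_m$ and
$Z=\{m:d_m>0\}$.

Consider one generation of either phase, conditional on the current solution.
Let $S$ be the set of selected cells, and let $K_m$ be the number of operations
applied to cell $m$. A prime marks a value after the offspring has been accepted
or rejected. In both phases,
\begin{equation}\label{eq:step}
D'\le D\qquad\text{and}\qquad d_m'\le d_m+K_m .
\end{equation}
Indeed, raising $\sum_m u_m$ would raise $L$ by at least $\alpha-2rk\beta>0$,
by Eq.~\eqref{eq:areas}, so such an offspring is rejected. Consequently, all
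$u_m$ stay zero in Phase~2, where $L=\beta D$. This proves the first inequality.
For the second, view $u_m$ and the right-hand side of Eq.~\eqref{eq:v} as
functions of an arbitrary triple. Neither rises when a block is added, and each
rises by at most one when a block is removed. An operation removes at most one
block.

Let $g(0)=0$ and $g(d)=2^d$ for integers $d\ge1$, and put $G=\sum_m g(d_m)$. The
function $g$ is increasing and superadditive, and $g(d-1)\le g(d)/2$. We split
$\E[G'-G]$ into two cases.

\textbf{Case 1: $|S\cap Z|\le1$.} Since $D'\le D$ and only cells in $S$ change,
\[
\sum_{m\in S}g(d_m')\le g\Bigl(\sum_{m\in S}d_m'\Bigr)
\le g\Bigl(\sum_{m\in S}d_m\Bigr)=\sum_{m\in S}g(d_m),
\]
so $G'\le G$. This case includes, for each $m\in Z$, the addition of
Lemma~\ref{lem:add}. That addition has probability at least $p/k$ and lowers
$d_m$ by one. So this case contributes at most $-pG/(2k)$ to $\E[G'-G]$. The
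same additions, together with $D'\le D$, give $\E[D'-D]\le-p|Z|/k$.

\textbf{Case 2: $|S\cap Z|\ge2$.} This occurs only for bit-wise mutation. If
$i\in S$ has the largest $d_i$, then Eq.~\eqref{eq:step} gives
$G'-G\le g(d_i)\sum_{m\in S}2^{K_m}$. Two given cells $i\ne j$ are both selected
with probability $1/k^2$. Conditional on this, $|S|$ has mean less than $3$.
Given $S$, each $2^{K_m}$ with $m\in S$ has mean $2$ (local) or $e$ (global).
Summing over ordered pairs $i\ne j$ in $Z$, this case contributes at most
\[
\sum_{i\in Z}\ \sum_{j\in Z\setminus\{i\}}\frac{3e\,g(d_i)}{k^2}
\le\frac{9|Z|G}{k^2}.
\]

Now let $\Psi=k\ln(1+G)+9D/p$, which vanishes exactly when the phase is over.
Until then $G\ge2$, so $2/3\le G/(1+G)\le1$. By concavity,
$\ln(1+G')-\ln(1+G)\le(G'-G)/(1+G)$. Therefore
\[
\E[\Psi'-\Psi]\le\frac{G}{1+G}\Bigl(-\frac p2+\frac{9|Z|}{k}\Bigr)
-\frac{9|Z|}{k}\le-\frac p3 .
\]
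Since $1+G\le M4^r$ and $D\le2rk$, we always have $\Psi\le k(\ln M+19r/p)$. The
additive drift theorem, applied to each phase, gives
$\E[T]\le(6k/p)(\ln M+19r/p)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The first claim combines Theorems~\ref{th:lower} and~\ref{th:tight}. The second
follows from
\[
\tfrac12\min\{r,\ln M\}\le\frac{rM\ln M}{M(r+\ln M)}\le\min\{r,\ln M\}.\qedhere
\]
\end{proof}

The conflict with \citet{lv2025} traces to one step in their Appendix~C.1, which
their proof for bit-wise mutation reuses. For $k\ge2$ and $t=r(k-1)\ln k$, that
step asserts
\[
1-\bigl(1-(1-1/k)^t\bigr)^{k/r}\ge1-e^{-1}.
\]
For $k\ge r$, Bernoulli's inequality bounds the left-hand side by
$(k/r)e^{-t/k}=k^{1-r(1-1/k)}/r$. This tends to $0$ as $k\to\infty$ for every
fixed $r\ge2$. So the step fails even for fixed $r$, although in that case
Theorem~\ref{th:lower} shows that the stated bound is correct.

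\section{Conclusion}

The upper bound $O(rM\ln(rM))$ for (1+1)-ENAS on \textsc{Mcc} follows from one
observation: a single new block removes a $1/(4r)$ fraction of a cell's error.
The lower bound $\Omega(rM\ln M)$ holds only when $\min\{r,M\}$ is bounded, and
the true order for $s=r$ is $\Theta(M(r+\ln M))$. Since the bounds now match,
they confirm the conclusion of \citet{lv2025} that one-bit and bit-wise mutation
perform alike on this benchmark, up to a constant factor. Two questions remain:
1) the leading constants of the four variants, which we have not tried to
optimize, and 2) the runtime of ENAS with populations or crossover.

\end{document}
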